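\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vcdim}{VC-dim}

\title{Optimal Bounds on the VC-dimension by Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Csik\'os, Kupavskii and Mustafa proved that unions of $k$ half-spaces in $\RR^d$ have VC-dimension $\Omega(dk\log k)$ for all $d\ge4$, and that the same holds for intersections. We give a simpler proof, which relies on no earlier result. It has two steps: a doubling argument for ellipses in the plane, and the observation that the inequality defining an axis-parallel ellipse is linear in $x,x^2,y,y^2$. Their lower bound for hyperplanes crossed by a simplex follows in a few more lines.
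\end{abstract}

\section{Introduction}

Let $\cR$ be a family of subsets of a set $X$. A set $P\subseteq X$ is \emph{shattered} by $\cR$ if each of its subsets equals $P\cap R$ for some $R\in\cR$. The maximum size of a shattered set is the \emph{VC-dimension} $\vcdim(\cR)$. The \emph{$k$-fold union} and the \emph{$k$-fold intersection} of $\cR$ are
\[
\cR^{k\cup}=\{R_1\cup\dots\cup R_k : R_i\in\cR\},\qquad
\cR^{k\cap}=\{R_1\cap\dots\cap R_k : R_i\in\cR\},
\]
where repetitions are allowed. Logarithms are to base $2$.

\paragraph*{Learning theory.}
The number of examples needed to learn a class is governed by its VC-dimension, so one wants to know how this parameter grows when sets are combined. The general upper bound is classical.

\begin{thmx}[Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW}]\label{thm:upper}
For $k\ge2$, both $\cR^{k\cup}$ and $\cR^{k\cap}$ have VC-dimension $O(\vcdim(\cR)\cdot k\log k)$.
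\end{thmx}

Eisenstat and Angluin~\cite{EA} and Eisenstat~\cite{E} found abstract set systems for which the logarithm is needed. Half-spaces in $\RR^d$ have VC-dimension $d+1$, so for them the bound is $O(dk\log k)$. When $d\le3$ the true growth in $k$ is linear~\cite{BEHW,DG}. Csik\'os, Kupavskii and Mustafa~\cite{CKM} showed that Theorem~\ref{thm:upper} is tight for half-spaces in every dimension $d\ge4$.

Their proof quotes a lemma of Kupavskii, Mustafa and Pach~\cite{KMP}, which builds on the dyadic rectangles of Pach and Tardos~\cite{PT}. The lemma provides many axis-parallel boxes, any subfamily of which can be pierced by $k$ points that avoid the remaining boxes. The boxes are then mapped to points in twice the dimension, and the axes are stretched exponentially so that half-spaces can imitate orthants.

The simplest complete proof that we know is due to Kalmanovich and Kontorovich~\cite[Lemmas 3.1--3.3]{KK}. They index the rectangles by pairs of binary words, obtain the piercing points from a network of switches, and pass to half-spaces by an explicit exponential embedding. Another treatment of the dyadic rectangles, by paths of marked blocks, is given by Cao, Xiao and Zhao~\cite[Lemma 2.1]{CXZ}.

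\paragraph*{Computational geometry.}
For a set $\cH$ of hyperplanes in $\RR^d$, let $\Delta_k(\cH)$ consist of the sets $\{H\in\cH : H\cap\Delta\ne\emptyset\}$, where $\Delta$ ranges over the relatively open $k$-dimensional simplices. The case $k=d$ arises when cuttings are built from random samples. Ezra, Har-Peled, Kaplan and Sharir~\cite{EHKS} showed that $\vcdim(\Delta_d(\cH))=O(d^2\log d)$. A matching lower bound was deduced in~\cite{CKM} from the result on half-spaces.

\section{Our Results}

We reprove both lower bounds of~\cite{CKM}, for the full range of $d$ and $k$.

\medskip\noindent
\textbf{1.} The main one concerns half-spaces. We omit $k=1$, where $k\log k=0$.

\begin{theorem}[Section~\ref{sec:halfspaces}]\label{thm:main}
Let $d\ge4$ and $k\ge2$ be integers. There is a finite set $P\subset\RR^d$ with $|P|\ge\frac1{40}\,dk\log k$ that is shattered by unions of $k$ half-spaces, and also by intersections of $k$ half-spaces. Hence, for the set system $\cR$ that half-spaces induce on $P$,
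\[
\vcdim(\cR^{k\cup})=\vcdim(\cR^{k\cap})=\Omega(dk\log k)=\Omega\big(\vcdim(\cR)\cdot k\log k\big).
\]
\end{theorem}

\begin{quote}
\textbf{Remark 1.} Two things make the proof simpler than the earlier ones. First, we use an induction that remembers only that the piercing points lie one on each of some fixed horizontal lines. There are no binary words, dyadic intervals or networks to set up and to follow through $\log k$ levels. Second, this induction hardly depends on the shape being pierced, so we can use ellipses in place of rectangles. An ellipse is defined by one inequality instead of four, and its coefficients already form the point that we need. The exponential stretching and its estimates therefore disappear. In exchange, unlike~\cite{KK}, we do not write down coordinates.

\medskip
\textbf{Remark 2.} The underlying pattern of choices is not new: unrolling the induction gives the switches of~\cite{KK}, which go back to~\cite{PT,KMP}. Gaining the factor $d$ by letting each half-space serve several copies of a planar configuration follows~\cite{KMP,CKM,KK}. Translated copies joined by thin rectangles were used for incidence problems by Basit et al.~\cite{BCSTT} and Tomon~\cite{T}. Axis-parallel ellipses appear in~\cite{CXZ} in the opposite role, as ranges rather than as elements. Treating monomials as coordinates is standard; see Cover~\cite{C}.
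\end{quote}

\noindent
\textbf{2.} The same construction gives the bound for simplices. For $k=d$ it matches the upper bound of~\cite{EHKS}.

\begin{theorem}[Section~\ref{sec:simplices}]\label{thm:simplices}
For integers $d\ge4$ and $2\le k\le d$, some set $\cH$ of hyperplanes in $\RR^d$ satisfies
$\vcdim(\Delta_k(\cH))\ge\frac1{40}\,dk\log k$.
\end{theorem}

\noindent
\textbf{Organization.} Section~\ref{sec:halfspaces} proves a planar lemma and derives Theorem~\ref{thm:main} from it. Simplices are treated in Section~\ref{sec:simplices}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:halfspaces}

By an \emph{ellipse} we mean a closed region $\alpha(x-a)^2+\beta(y-b)^2\le1$ in the plane, with $\alpha,\beta>0$. Let $\cE$ be a finite family of ellipses. A finite point set $Q$ \emph{selects} the subfamily $\cS\subseteq\cE$ if every ellipse of $\cS$ has a point of $Q$ in its interior, while the other ellipses of $\cE$ are disjoint from $Q$. This property is preserved when the points of $Q$ are moved slightly.

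\begin{lemma}\label{lem:ellipses}
For every integer $n\ge0$ there are $2^n$ horizontal lines and a family of $n2^{n-1}$ ellipses such that every subfamily is selected by some set of $2^n$ points, one on each line.
\end{lemma}

\begin{proof}
For $n=0$, take one line and no ellipses. Given a configuration for $n$, fix one selecting set as in the statement for each subfamily. These sets are finite in number. So they lie, together with all the ellipses, in some strip $|x|<w$, and there is an $\eps>0$ such that each set still selects its subfamily when any of its points are raised by $\eps$. We take $\eps$ smaller than the distance between any two of the lines.

Call this configuration the \emph{left copy}, and its translate by $(2w,0)$ the \emph{right copy}. The copies share their lines, but their ellipses and points lie in disjoint vertical strips. For each old line $\ell$, add the line $\ell^+$ at distance $\eps$ above it. Add also an ellipse $E_\ell$ whose horizontal axis is the segment $|x|\le w$ of $\ell^+$, and which is thin enough to miss all other lines, old and new (Figure~\ref{fig}). There are now $2^{n+1}$ lines and $2\cdot n2^{n-1}+2^n=(n+1)2^n$ ellipses.

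Let $\cS$ be any subfamily of these ellipses. In each copy, take the fixed set that selects the part of $\cS$ in that copy. Every old line $\ell$ then carries a left point and a right point.
\begin{center}
\emph{If $E_\ell\in\cS$, raise the left point to $\ell^+$. Otherwise, raise the right point to $\ell^+$.}
\end{center}
Now each of the $2^{n+1}$ lines carries exactly one point. All points remain in their strips, so by the choice of $\eps$ the selection within each copy is unchanged. The only point that can lie in $E_\ell$ is the one on $\ell^+$. It is interior to $E_\ell$ if it is the left point, and outside $E_\ell$ if it is the right point. Hence the points select $\cS$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\fill[gray!20] (0,0.8) ellipse (2.5 and 0.22);
\draw (0,0.8) ellipse (2.5 and 0.22);
\draw (-3,0) -- (8,0) node[right] {$\ell$};
\draw (-3,0.8) -- (8,0.8) node[right] {$\ell^+$};
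\draw[dashed] (-2.5,1.6) -- (-2.5,-0.5) node[below] {$-w$};
\draw[dashed] (2.5,1.6) -- (2.5,-0.5) node[below] {$w$};
\draw[dashed] (7.5,1.6) -- (7.5,-0.5) node[below] {$3w$};
\node at (1,1.3) {$E_\ell$};
\node at (0,-0.7) {left copy};
\node at (5,-0.7) {right copy};
\draw[fill=white] (-0.8,0) circle (2pt);
\draw[->,thick] (-0.8,0.12) -- (-0.8,0.68);
\fill (-0.8,0.8) circle (2pt);
\fill (5.7,0) circle (2pt);
\end{tikzpicture}
\caption{The doubling step at one old line $\ell$, in the case $E_\ell\in\cS$.}
\label{fig}
\end{figure}

To prove the theorem, put $n=\lfloor\log k\rfloor$, $m=2^n\le k$ and $r=\lfloor d/2\rfloor-1$. We work in $\RR^{2r+2}\subseteq\RR^d$. Take the configuration of Lemma~\ref{lem:ellipses}, translated so that no ellipse contains the origin. Let $\cE$ be its family of ellipses and $y_1,\dots,y_m$ the heights of its lines. Each $E\in\cE$ has $\alpha a^2+\beta b^2>1$, so its defining inequality can be rewritten as
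\[
f_E(x,y):=\frac{2\alpha a\,x-\alpha x^2+2\beta b\,y-\beta y^2}{\alpha a^2+\beta b^2-1}\ \ge\ 1,
\]
with strict inequality exactly in the interior of $E$. For $1\le i\le r$ and $E\in\cE$, let $p_{i,E}\in\RR^{2r+2}$ be the coefficient vector of the polynomial $f_E(x_i,y)$ with respect to the monomials $x_1,x_1^2,\dots,x_r,x_r^2,y,y^2$. Let $P$ be the set of these points.

Consider any set $I$ of pairs $(i,E)$. For each $i$, the lemma gives points $(x_{i1},y_1),\dots,(x_{im},y_m)$ that select $\{E : (i,E)\in I\}$. Set
\[
v_j=\big(x_{1j},\,x_{1j}^2,\,\dots,\,x_{rj},\,x_{rj}^2,\,y_j,\,y_j^2\big),\qquad j=1,\dots,m.
\]
Then $\langle p_{i,E},v_j\rangle=f_E(x_{ij},y_j)$, and so
\begin{equation}\label{eq:select}
\max_j\,\langle p_{i,E},v_j\rangle>1\ \text{ if }(i,E)\in I,
\qquad
\max_j\,\langle p_{i,E},v_j\rangle<1\ \text{ if }(i,E)\notin I.
\end{equation}
Thus the union of the $m\le k$ half-spaces $\{z:\langle z,v_j\rangle\ge1\}$ contains $p_{i,E}$ exactly when $(i,E)\in I$. The intersection of the opposite half-spaces $\{z:\langle z,v_j\rangle\le1\}$ contains it exactly when $(i,E)\notin I$. Since $I$ was arbitrary, the points $p_{i,E}$ are distinct and $P$ is shattered in both senses. Its size is
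\[
|P|=r\cdot n\cdot2^{n-1}\ \ge\ \frac d5\cdot\frac{\log k}{2}\cdot\frac k4=\frac{dk\log k}{40},
\]
which proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:simplices}}\label{sec:simplices}

Let $P$ be the set constructed above. Its points are distinct and nonzero, so the hyperplanes $H_p=\{z\in\RR^d:\langle p,z\rangle=1\}$, for $p\in P$, form a set $\cH$ of size $|P|$.

Fix $P'\subseteq P$. By~\eqref{eq:select}, repeating vectors if necessary, there are $v_1,\dots,v_k\in\RR^d$ such that $\max_j\langle p,v_j\rangle$ is greater than $1$ for $p\in P'$ and less than $1$ for $p\in P\setminus P'$. As these inequalities are strict and $k\le d$, we may perturb the $v_j$ to be linearly independent. Let $\Delta$ be the relatively open $k$-dimensional simplex with vertices $0,v_1,\dots,v_k$.

If $p\notin P'$, the function $\langle p,\cdot\rangle$ is less than $1$ at every vertex, so $H_p$ misses $\Delta$. If $p\in P'$, this function is $0$ at one vertex and greater than $1$ at another, so $H_p$ meets $\Delta$. Therefore $\Delta_k(\cH)$ shatters $\cH$.\qed

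\end{document}
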